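# Bidding in a Power-Law Accumulating Priority Queue: From First-Come First-Served to the Priority Auction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an unobservable non-preemptive M/G/1 queue with linear waiting costs, in which a customer who pays $b$ has priority $bt^r$ after waiting $t$. Identical customers are known to make a common bid when $r=1$ and to randomise without atoms in the static auction, $r=0$. We show that their equilibrium is unique for every $r>0$ and every load $\rho<1$, and we compute it. It has three phases and is pure exactly when $r\ge 1-\rho$. At $r=1-\rho$ the operator collects the full revenue of the static auction, although nobody is overtaken. For finitely many customer classes we prove existence and determine the shape of the bid supports. For every $0<r<1$ we construct a three-class system with two strict pure equilibria. Finally, for any fixed finite population with at least two distinct waiting costs, every sufficiently small $r>0$ earns strictly more than the static auction. The gain has order $r$, while class mean waiting times change by $O(r^2)$.

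## 1 Introduction

Two well-known models of purchased priority make opposite predictions about identical customers. If the highest bidder is served first, customers randomise and no two pay the same (Glazer and Hassin [6]). If the bid is the slope of a priority that grows linearly in time, everyone pays the same and service is first-come first-served (FCFS) (Haviv and Ravner [8]). Both regimes belong to the family of priorities $bt^r$ of Kleinrock and Finkelstein [12]. We ask where in this family the common bid breaks down, what replaces it, and whether the operator loses revenue by letting priority accumulate.

For identical customers we give a complete answer (Theorem 4.1). The common bid survives down to $r=1-\rho$. Below this value the bid distribution consists of a density, an atom, a gap and a second atom. At a second explicit threshold the gap closes and the atoms merge. Revenue equals that of the static auction for all $r\le1-\rho$.

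Heterogeneity changes two of these conclusions. Uniqueness can fail with three classes, however close $r$ is to one from below (Theorem 5.1). The uniqueness conjectured in [8] for $r=1$ therefore extends to no smaller positive exponent. Moreover, with finitely many classes, and at least two, a small positive exponent earns strictly more than the static auction (Theorem 6.1).

Linear accumulation is due to Kleinrock [10], who gave a recursion for the mean waiting times. Their distributions were found by Stanford, Taylor and Ziedins [14]. The reduction of power-law priorities to linear ones is from [12]. It turns our game into a linear one in which rate $a$ costs $a^r$. For $r<1$ this price is concave, so the convexity argument of [8] no longer applies. We use instead a closed-form solution of Kleinrock's recursion.

The closest strategic models are those of Abeywickrama et al. [1], with a finite menu of rates, and Moshe and Oz [13], with affine prices. Both admit multiple equilibria, and affine prices attain the largest possible revenue when the load is not too high [13]. For identical customers, our power law attains it at every load, in a unique equilibrium. Haviv and Winter [9] give the non-preemptive version of the static auction. Wu, Bui and Johari [16] use power prices under discriminatory processor sharing. They solve a heavy-traffic approximation and leave the existence of exact equilibria under concave prices open.

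There are also parallels with Tullock contests, whose exponent plays the role of $1/r$. In sufficiently accurate contests, mixed equilibria dissipate rent as the all-pay auction does [2, 3], although their supports are countable [4]. With unequal contestants, reducing accuracy can raise effort [15].

## 2 Queueing model and preliminaries

A single server faces $N$ independent Poisson streams, and nobody balks. Class $i$ has arrival rate $\lambda_i$, independent service times distributed as $X_i$, and load $\rho_i=\lambda_i\mathrm EX_i>0$. We assume that $\rho=\sum_i\rho_i<1$ and $W_0=\frac12\sum_i\lambda_i\mathrm EX_i^2<\infty$. **Time is measured in units of $W_0$**, so that $W_0=1$. Put
$$
\sigma=1-\rho,\qquad s_i=1-\sum_{j>i}\rho_j\quad(0\le i\le N).
$$

Fix $r>0$. A customer who bids $b\ge0$ has priority $bt^r$ after waiting $t$. The server takes the customer with the highest priority, breaks ties by arrival order, and never preempts. The same order results from the priorities $at$, where $a=b^{1/r}$. We call $a$ the customer's *rate*.

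Let class $i$ draw its rates from $F_i$, and let $\nu=\sum_i\rho_iF_i$. Write $W(a)$ for the stationary mean wait of a customer with rate $a$. The tagged-customer identity and the conservation law (see [11] and the appendix of [8]) are
$$
W(a)=1+\int\min\{1,x/a\}W(x)\,\nu(dx)+W(a)\int_{(a,\infty)}(1-a/x)\,\nu(dx),\qquad a>0, \tag{1}
$$
$$
\int W\,d\nu=1/\sigma-1. \tag{2}
$$
The formulas for static priorities give $W(0)=1/[\sigma(\sigma+\nu\{0\})]$ and $W\le\sigma^{-2}$.

Define
$$
D(a)=1-\int_{(a,\infty)}(1-a/x)\,\nu(dx).
$$
This function is non-decreasing and concave, with $D(0)=\sigma+\nu\{0\}$ and $D\le1$. For $a>0$,
$$
D(a)-aD'(a+)=1-\nu(a,\infty),\qquad \nu\{a\}=a\,[D'(a-)-D'(a+)]. \tag{3}
$$

**Lemma 2.1.**

1. For $a>0$,
$$
W(a)=\frac1a\int_0^a\frac{dx}{D(x)^2}. \tag{4}
$$
Hence $W$ is continuously differentiable on $(0,\infty)$, and $p(a):=-aW'(a)=W(a)-D(a)^{-2}$.

2. For $c>0$ let $s=1-\nu[c,\infty)$ and $q=\int_{[c,\infty)}x^{-1}\nu(dx)$. Then $D(a)\le s+qa$ for all $a$, with equality at $c$. Moreover, $W(c)\ge1/(sD(c))$ and $p(c)\ge\nu\{c\}$.

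3. Suppose that $\nu$ vanishes on an open interval containing $c$. There is a constant $B$, equal to zero if the interval starts at zero, such that on its closure
$$
D=s+qa,\qquad W=\frac Ba+\frac1{sD},\qquad p=\frac Ba+\frac{qa}{sD^2}. \tag{5}
$$
Furthermore,
$$
\int_{[c,\infty)}W\,d\nu=\frac1s-1+Bq. \tag{6}
$$

The proof is in the appendix.

## 3 Purchasing power-law priorities

Class $i$ incurs a cost $C_i$ per unit of waiting time, where $0<C_1<\dots<C_N$. Customers know their class but do not observe the queue. A class $i$ customer thus chooses $a\ge0$ to minimise $W(a)+a^r/C_i$. A profile $(F_1,\dots,F_N)$ is an *equilibrium* if every $F_i$ is concentrated on minimisers. It is *strict* if every class has exactly one minimiser.

In an equilibrium, let $K_i$ be the minimal value for class $i$, and let $S_i$ be the support of $F_i$. There is no atom at zero, since an atom would give $W(0)>W(0+)=D(0)^{-2}$. Hence $W$ is continuous on $[0,\infty)$, each $S_i$ is a compact set of minimisers, and $K_i\le\sigma^{-2}$. Every positive $a\in S_i$ satisfies
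$$
p(a)=ra^r/C_i. \tag{7}
$$

Best responses are sorted by waiting cost. Indeed, if $a$ and $a'$ are optimal for costs $C<C'$, adding the two optimality inequalities gives $(a^r-a'^r)(1/C-1/C')\le0$, so $a\le a'$. By (7), two classes cannot share a positive rate. Therefore $\max S_i<\min S_{i+1}$.

**Lemma 3.1.** An equilibrium exists for every $r>0$.

**Proof.** Let $A^r=C_N\sigma^{-2}$. Rates of $A$ or more are worse than rates near zero. By (4), $W(a)$ is jointly continuous in $a>0$ and in $\nu$, under weak convergence on $[0,A]$. The Fan–Glicksberg theorem [5, 7] thus gives an equilibrium of the game restricted to $[1/n,A]$. Denote its quantities by $\nu_n,W_n,D_n$, and pass to a subsequence along which the profiles converge weakly.

Every positive point in a limiting support is optimal among positive rates. It remains to exclude $m=\nu\{0\}>0$. In that case $a_n=\min\operatorname{supp}\nu_n\to0$. For a fixed small $\delta>0$ and large $n$, Lemma 2.1 and the optimality of $a_n$ give
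$$
\frac1{\sigma D_n(\delta)}\le W_n(a_n)\le W_n(\delta)+\frac{\delta^r}{C_1}.
$$
Letting $n\to\infty$ and then $\delta\to0$ yields $1/[\sigma(\sigma+m)]\le(\sigma+m)^{-2}$, which is false. ∎

To find the supports, fix a class in an equilibrium and write $K=K_i$ and $C=C_i$. The function
$$
y(a)=a\,[W(a)+a^r/C-K]
$$
is non-negative and vanishes on $S_i\cup\{0\}$. By (4),
$$
y'=D^{-2}-H^{-2},\qquad\text{where}\quad H(a)=\Big(K-\frac{1+r}{C}a^r\Big)^{-1/2}. \tag{8}
$$
Since $y'(\max S_i)=0$, the function $H$ is well defined on $[0,\max S_i]$. We have $D=H$ on $S_i$. This includes the point $0$ if it lies in $S_i$, because then $K=\sigma^{-2}$. Differentiation gives
$$
aH'=\frac r2H(KH^2-1)=\frac{1+r}2H^3\,\frac{ra^r}{C},\qquad
\frac{aH''}{H'}=\frac{3r}2(KH^2-1)-(1-r). \tag{9}
$$
For $r\ge1$, $H$ is therefore strictly convex. For $r<1$ it is strictly concave up to the point $a^*$ at which $KH^2-1=2(1-r)/(3r)$, and strictly convex afterwards. This single inflection determines the supports.

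For $0<r<1$ and $0\le\xi<1$, define
$$
g(\xi)=1-\xi^r,\qquad M(\xi)=\frac1{1-\xi}\int_\xi^1g(t)\,dt,\qquad k_r(\xi)=\frac{g(\xi)-2M(\xi)}{M(\xi)^2}.
$$

**Lemma 3.2.** The function $k_r$ decreases strictly from $k_r(0)=r^{-2}-1$ to the limit $k_r(1):=2(1-r)/(3r)$.

This proof is also in the appendix.

**Theorem 3.3.** Suppose that class $i$ randomises in an equilibrium. Let $\ell=\min S_i$, $\gamma=\max S_i$ and $k=K_iD(\gamma)^2-1$. Then:

1. $r<s_{i-1}/s_i<1$.
2. If $k\le k_r(1)$, then $S_i=[\ell,\gamma]$. Otherwise $S_i=[\ell,\xi\gamma]\cup\{\gamma\}$, where $\xi\in(0,1)$ solves $k_r(\xi)=k$ and possibly $\ell=\xi\gamma$.
3. $K_i\ge s_{i-1}^{-2}$, with strict inequality if $\ell>0$.

**Proof.** Call a component of $[\ell,\gamma]\setminus S_i$ a gap. By sorting, a gap carries no load, so $D$ is affine on it. At both ends $y=0$ and $D=H$. By Rolle's theorem, $D=H$ also at an interior point. A line meets a strictly convex or strictly concave graph at most twice. Hence a gap requires $r<1$ and must contain $a^*$.

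Also, $S_i$ contains no interval on which $H$ is strictly convex, because $D$ is concave. Together these facts exclude $r\ge1$. They also show that $S_i$ has at most one point in $[a^*,\infty)$, so $\ell<a^*$.

If $k\le k_r(1)$, then $\gamma\le a^*$ and there is no gap. Otherwise $S_i=[\ell,\xi\gamma]\cup\{\gamma\}$ for some $\xi<1$. Here $\xi>0$, since there is no atom at zero. The means of $D^{-2}$ and $H^{-2}$ over the gap agree by (8). The first mean is $1/[H(\xi\gamma)H(\gamma)]$, and
$$
H(t\gamma)^{-2}=H(\gamma)^{-2}(1+kg(t)).
$$
Therefore
$$
\sqrt{1+kg(\xi)}=1+kM(\xi), \tag{10}
$$
which says that $k=k_r(\xi)$. This proves part 2.

If $\ell=0$, then $i=1$ and $K=s_0^{-2}$. If $\ell>0$, Lemma 2.1 gives a line $s_{i-1}+qa\ge D(a)$ that meets $H$ at $\ell$. Suppose that $H(0)=K^{-1/2}\ge s_{i-1}$. Strict concavity would give $H>D$ on $(0,\ell)$, and hence $y(\ell)>0$, a contradiction. This proves part 3.

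Finally, $D(\gamma)\ge s_i$, and $k<r^{-2}-1$ by part 2 and Lemma 3.2. Thus $r^{-2}>KD(\gamma)^2\ge(s_i/s_{i-1})^2$, which is part 1. ∎

By part 1, a class never randomises if it uses at least a fraction $1-r$ of the capacity left by the classes above it.

## 4 Homogeneous customers

Let $N=1$ and $C_1=C$. Define
$$
r_0=\frac{2\sigma^2}{3-\sigma^2}<\sigma,\qquad \bar b=\frac{C(\sigma^{-2}-1)}{1+r},\qquad h(b)=\Big(\sigma^{-2}-\frac{1+r}Cb\Big)^{-1/2},
$$
$$
\Phi(b)=\frac1\rho\left[h(b)\Big(1+\frac r2-\frac{r\,h(b)^2}{2\sigma^2}\Big)-\sigma\right].
$$

**Theorem 4.1.** If $N=1$, the equilibrium is unique for every $r>0$ and $\rho\in(0,1)$. Its bids are as follows.

1. If $r\ge\sigma$, everyone bids $C\rho/(r\sigma)$, and service is FCFS.

2. If $r_0<r<\sigma$, let $\xi\in(0,1)$ be the unique solution of $k_r(\xi)=\sigma^{-2}-1$, and put $b_*=\xi^r\bar b$. The support is $[0,b_*]\cup\{\bar b\}$, and the distribution function is $\Phi$ on $[0,b_*)$. The bid $\bar b$ has probability
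$$
\frac{1-h(b_*)}{\rho(1-\xi)}.
$$
The remaining probability is positive and is placed at $b_*$.

3. If $r\le r_0$, the support is $[0,\bar b]$, and the distribution function is $\Phi$ on $[0,\bar b)$. The bid $\bar b$ has probability $r(2-\rho)/(2\sigma^2)$.

In all cases the mean payment is
$$
\frac{C\rho}{(1-\rho)\max\{r,\,1-\rho\}}. \tag{11}
$$

**Proof.** By Lemma 3.1, it suffices to show that every equilibrium has the stated form.

If everyone chooses rate $\gamma$, then (5) gives $W(\gamma)=1/\sigma$ and $p(\gamma)=\rho/\sigma$. By (7), the bid is $C\rho/(r\sigma)$ and $K=(1+\rho/r)/\sigma$. The requirement $K\le\sigma^{-2}$ now forces $r\ge\sigma$. On the other hand, randomisation forces $r<\sigma$ by Theorem 3.3. This proves part 1 and shows that customers randomise whenever $r<\sigma$.

Let $r<\sigma$. Since $K\le\sigma^{-2}$, Theorem 3.3 gives $K=\sigma^{-2}$ and $\ell=0$. Thus $H(a)=h(a^r)$. At the highest rate, $H(\gamma)=D(\gamma)=1$, so $\gamma^r=\bar b$ and $k=\sigma^{-2}-1$. The inequality $k\le k_r(1)$ is equivalent to $r\le r_0$. Theorem 3.3 and Lemma 3.2 therefore determine the support.

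Now $D=H$ on the support and $D$ is affine across the gap, so (3) determines $\nu$. On the continuous part, the distribution function is $(H-aH'-\sigma)/\rho$, which equals $\Phi(a^r)$ by (9). The load at $\gamma$ is $\gamma D'(\gamma-)$. This equals $(1-h(b_*))/(1-\xi)$ in part 2 and $rk/2$ in part 3.

If there were no atom at $\xi\gamma$ in part 2, then $D$ would continue along the tangent of $H$. Strict concavity would give $D>H$, and hence $y<0$, just to the right of that point. This is impossible.

The mean wait is $1/\sigma$ by (2), so the mean payment is $C(K-1/\sigma)$. This gives (11). ∎

For example, take $r=1/2$, for which $k_r(\xi)=3(1+\sqrt\xi)/(1+2\sqrt\xi)^2$. The equilibrium is pure for $\rho\ge1/2$ and has a gap for $1-\sqrt{3/5}<\rho<1/2$. With $C=1$ and $\rho=1/3$ it is, to three decimals:

| Bid | Probability |
|---|---|
| spread over $[0,0.354)$ | 0.111 |
| $0.354$ | 0.020 |
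| $0.833$ | 0.869 |

As $r\downarrow0$, the top atom vanishes and $\Phi$ tends to the bid distribution of the static auction [6, 9].

**Remark 4.2.** Consider any non-idling, non-preemptive regime that ignores realised service times and allows customers to pay nothing. A non-payer waits at most $\sigma^{-2}$ on average, while the overall mean wait is $1/\sigma$. Identical customers therefore pay at most $C\rho/\sigma^2$ on average in equilibrium. By (11), every $r\le1-\rho$ attains this bound. At $r=1-\rho$ it is attained with equal payments and no overtaking.

## 5 Heterogeneous customers

With several classes, a customer may have two locally optimal bids. She can pay just enough to stay ahead of the class below, or she can compete with the class above. Either choice can become self-sustaining once her own class adopts it.

**Theorem 5.1.** For every $r\in(0,1)$ there is a three-class system with at least two strict pure equilibria. The ratio of the middle class's mean waits in the two equilibria can be made arbitrarily close to $1/r$.

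**Proof.** Fix $s\in(0,1)$ with $(1-s)^2>1-r$, and fix $\sigma\in(0,rs)$. The loads will be $(s-\sigma-\varepsilon,\ \varepsilon,\ 1-s)$. Put $\gamma=(1-s)/s$ and $z^*=(1-r)/r$. Since $s<r$, we have $z^*<\gamma$. We first choose a small rate $\alpha$ for class 1, and only then choose $\varepsilon$.

*Step 1: a middle class of zero load.* Let $\varepsilon=0$, with class 1 at rate $\alpha$ and class 3 at rate $\gamma$. By (5) and the continuity of $W$ at $\alpha$, on $[\alpha,\gamma]$ we have
$$
D=s(1+a),\qquad s^2W=\frac\beta a+\frac1{1+a},\qquad \beta=s^2B=\frac{(s-\sigma)\alpha}{\sigma(1+\alpha)}.
$$
Write $\theta=rs^2/C$. A customer with cost $C$ minimises $c_\theta(a)=s^2W(a)+\theta a^r/r$. Its derivative has the sign of $\theta-f(a)$, where $f=s^2p/a^r$. Put $f_0(a)=a^{1-r}/(1+a)^2$. On $[\alpha,\gamma]$,
$$
f=\beta a^{-1-r}+f_0,\qquad a^{2+r}f'=\frac{a^2\,[1-r-(1+r)a]}{(1+a)^3}-(1+r)\beta .
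$$
Where the last fraction is positive, its logarithm is strictly concave in $\log a$. Beyond $\gamma$, $f$ is a positive multiple of $a^{-1-r}$. Thus, for small $\alpha$, $f'$ has the sign pattern $-,+,-$ on $[\alpha,\infty)$.

As $\alpha\to0$, we have $f(\alpha)\to\infty$. The local minimum of $f$ is attained at a point of order $\sqrt\alpha$ and tends to zero. The local maximum is attained near $(1-r)/(1+r)<z^*$ and tends to $\max f_0>\theta^*:=f_0(z^*)$.

For $\theta$ near $\theta^*$ and small $\alpha$, the function $c_\theta$ therefore has exactly two local minimisers in $[\alpha,\infty)$, and $f'<0$ at both. The first is $z_0\sim(\beta/\theta)^{1/(1+r)}$, and $c_\theta(z_0)\to1$. The second, $z_1$, is near $z^*$. Its value tends to the local minimum of $1/(1+a)+\theta a^r/r$ near $z^*$. This limit increases strictly with $\theta$ and equals $1$ at $\theta^*$. On $[0,\alpha]$ we have $c_\theta\ge s^2W(\alpha)\to s/\sigma>1$.

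By the intermediate value theorem, we can choose $\theta_2\to\theta^*$ for which the global minimisers are exactly $z_0$ and $z_1$. As $\alpha\to0$,
$$
z_0\to0,\qquad \alpha/z_0\to0,\qquad z_1\to z^*,\qquad W(z_0)/W(z_1)\to1/r. \tag{12}
$$

Set $\theta_1=f(\alpha)$ and $\theta_3=f(\gamma)$, so that $\theta_1>\theta_2>\theta_3$. By sorting, the best responses of class 3 lie in $[z_1,\infty)$. There $f$ decreases strictly, so $\gamma$ is the only one.

The best responses of class 1 lie in $[0,z_0]$, and $c_{\theta_1}$ increases on $[\alpha,z_0]$. On $[0,\alpha]$, the quantity $w=D/\sigma-1$ is proportional to $a$, and $f$ is a multiple of $f_0(w)$. At $\alpha$ we have $w>s/\sigma-1>z^*$. Hence $f'(\alpha-)<0$, and $c_{\theta_1}$ first rises and then falls on $[0,\alpha]$. With $w$ evaluated at $\alpha$,
$$
\frac{c_{\theta_1}(\alpha)}{c_{\theta_1}(0)}=\frac1{1+w}+\frac{w}{r(1+w)^2}<1 .
$$
So $\alpha$ is the only best response of class 1.

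*Step 2: two branches.* Now let class 2 have load $\varepsilon$, and replace $\theta_2$ by $\theta_2+\tau\varepsilon$, where $\tau$ will be chosen below. For rates $a_1<a_2<a_3$, the constants of (5) on $[a_1,a_2]$ are $(s-\varepsilon,q_1,B_1)$, and those on $[a_2,a_3]$ are $(s,q_2,B_2)$. Here
$$
q_2=\frac{1-s}{a_3},\qquad q_1=q_2+\frac\varepsilon{a_2},
$$
$$
B_1=\frac{a_1}{D(a_1)}\Big(\frac1\sigma-\frac1{s-\varepsilon}\Big),\qquad B_2=B_1+\frac{\varepsilon a_2}{s(s-\varepsilon)D(a_2)}.
$$
The first-order conditions are $\log(s^2p(a_i))-r\log a_i=\log\theta_i$, with
$$
p(a_1)=\frac{D(a_1)-\sigma}{\sigma D(a_1)^2},\qquad D(a_1)=s-\varepsilon+q_1a_1,\qquad p(a_3)=\frac{B_2}{a_3}+\gamma .
$$
At $\varepsilon=0$, the first and third conditions do not involve $a_2$. Their Jacobian in $(\log a_1,\log a_3)$ is $-rI+O(\alpha)$. The second condition has a non-zero derivative in $a_2$ at both $z_0$ and $z_1$. The implicit function theorem gives two smooth branches of solutions. Branch $j\in\{0,1\}$ starts at $(\alpha,z_j,\gamma)$.

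For small $\varepsilon$, $W$ is uniformly close to the function of Step 1. The formulas (5) vary smoothly, so the one-sided derivatives of $f$ stay negative on fixed neighbourhoods of $\alpha,z_0,z_1$ and $\gamma$. Hence $a_1$ and $a_3$ remain unique best responses.

The cost of class 2 has one local minimum near $z_0$ and one near $z_1$. Call their values $m_0$ and $m_1$. All other rates are suboptimal. Thus branch 0 is a strict equilibrium if $m_0<m_1$ on it, and branch 1 is a strict equilibrium if $m_1<m_0$ on it.

*Step 3: comparing the branches.* For a quantity $X$, let $\Delta X$ be its $\varepsilon$-derivative at zero along branch 1, minus that along branch 0. The derivatives of $a_1,a_3,q_1,q_2,B_1,B_2$ do not depend on $\tau$, because $a_2$ enters their equations only in terms multiplied by $\varepsilon$. With $\eta=\Delta\log a_3$,
$$
\Delta q_2=-s\eta,\qquad \Delta q_1=-s\eta+\frac1{z_1}-\frac1{z_0},\qquad
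\Delta B_2=\Delta B_1+\frac1{s^3}\Big(\frac{z_1}{1+z_1}-\frac{z_0}{1+z_0}\Big).
$$
The condition for class 1 gives $\Delta\log a_1=O(|\Delta D(a_1)|)$, while $\Delta D(a_1)=\alpha\Delta q_1+s\alpha\,\Delta\log a_1$. Both quantities are therefore $O(\alpha|\Delta q_1|)$, and $\Delta B_1=O(\alpha^2|\Delta q_1|)$. The condition for class 3 gives
$$
\Delta B_2=(r\gamma^2+(1+r)B)\,\eta .
$$
Using (12), we conclude that as $\alpha\to0$,
$$
\eta\to\frac{1-r}{rs(1-s)^2},\qquad \Delta B_2\to\frac{1-r}{s^3},\qquad \frac{\Delta B_1}{z_0}\to0,\qquad z_0\Delta q_1\to-1 .
$$

On both branches, $m_0$ is the local minimum of the formula valid on $[a_1,a_2]$, and $m_1$ is that of the formula valid on $[a_2,a_3]$. The envelope theorem gives
$$
\Delta m_0=\frac{s^2\Delta B_1}{z_0}-\frac{z_0\Delta q_1}{s(1+z_0)^2}\to\frac1s,
$$
$$
\Delta m_1=\frac{s^2\Delta B_2}{z_1}-\frac{z_1\Delta q_2}{s(1+z_1)^2}\to\frac1s\Big(r+\frac{(1-r)^2}{(1-s)^2}\Big)<\frac1s .
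$$
Fix $\alpha$ so small that $\Delta(m_1-m_0)<0$. On each branch, the derivative of $m_1-m_0$ at $\varepsilon=0$ is affine in $\tau$, with the same non-zero slope $(z_1^r-z_0^r)/r$. Choose $\tau$ so that this derivative is positive on branch 0 and negative on branch 1. Since $m_0=m_1$ at $\varepsilon=0$, both branches are strict equilibria of the same game for small $\varepsilon>0$. The claim about waiting times follows from (12). ∎

## 6 Revenue and pricing

In the static auction, a customer who is outbid by load $1-s$ and tied with nobody waits $s^{-2}$ on average. The indifference argument of [6] shows that class $i$ randomises over $[\pi_{i-1},\pi_i]$, where
$$
\pi_i=\sum_{j\le i}C_j\,(s_{j-1}^{-2}-s_j^{-2}).
$$
Its total cost, mean wait and mean payment are
$$
V_i^0=C_is_i^{-2}+\pi_i=C_is_{i-1}^{-2}+\pi_{i-1},\qquad \overline W_i^{\,0}=\frac1{s_{i-1}s_i},\qquad P_i^0=V_i^0-C_i\overline W_i^{\,0}.
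$$
Let $\overline W_i$ and $P_i$ be the mean wait and mean payment of class $i$ in an equilibrium with exponent $r$.

**Theorem 6.1.** Fix $N\ge2$, the loads and the costs $C_1<\dots<C_N$. Put $L_j=\operatorname{arcosh}(C_{j+1}/C_j)$. As $r\downarrow0$, uniformly over all equilibria,
$$
\overline W_i=\overline W_i^{\,0}+O(r^2),\qquad
P_i=P_i^0+r\sum_{j<i}\pi_j\,(L_j-\tanh L_j)+O(r^2).
$$
In particular, for all sufficiently small $r>0$, every equilibrium has revenue $\sum_i\lambda_iP_i>\sum_i\lambda_iP_i^0$.

**Proof.** At a positive $a\in S_i$, Lemma 2.1 and (7) give
$$
\nu\{a\}\le p(a)\le rK_i\le r\sigma^{-2}.
$$
Hence every class randomises for small $r$. Also $K_iD^2-1\le\sigma^{-2}\le k_r(1)$ for small $r$. By Theorem 3.3, each $S_i$ is then a non-degenerate interval and $K_1=\sigma^{-2}$. Writing $V_i=C_iK_i$, we have $V_1=V_1^0$.

Fix $1\le i<N$. Put $\gamma=\max S_i$, $\ell=\min S_{i+1}$, $s=s_i$ and $\delta=p(\ell)=r\ell^r/C_{i+1}=O(r)$. The formulas (5) hold on $[\gamma,\ell]$. Let $H$ and $y$ be the functions (8) of class $i+1$.

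By concavity, $q=D'(\ell-)\ge D'(\ell+)=H'(\ell)$. Strict inequality would give $D<H$ just to the left of $\ell$. Then $y'>0$ there, and so $y<0$, which is impossible. Therefore, by (9),
$$
q\ell=\ell H'(\ell)=\tfrac{1+r}2D(\ell)^3\delta .
$$
In particular, $D=s+O(r)$ on $[\gamma,\ell]$. The formula for $p(\ell)$ in (5) now gives
$$
\frac{q\ell}{s^3}=\frac\delta2(1+O(r)),\qquad \frac B\ell=\frac\delta2(1+O(r)).
$$
Substituting into (5), we find
$$
Bq=O(r^2),\qquad W(\ell)=s^{-2}+O(r^2),\qquad p(\ell e^{-t})=\delta(1+O(r))\cosh t. \tag{13}
$$
The last estimate is uniform in $0\le t\le T:=\log(\ell/\gamma)$.

By (6) and (13),
$$
\sum_{j>i}\rho_j\overline W_j=1/s_i-1+O(r^2).
$$
This also holds for $i=0$, by (2), and trivially for $i=N$. Taking differences proves the claim about waiting times.

Next, (7) gives $p(\gamma)=\delta e^{-rT}C_{i+1}/C_i$. Comparison with (13) shows first that $T$ is bounded, and then that $T=L_i+O(r)$. Hence
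$$
W(\gamma)=W(\ell)+\int_0^Tp(\ell e^{-t})\,dt=s^{-2}+\delta\sinh L_i+O(r^2),
$$
and $\gamma^r=\ell^r(1-rL_i)+O(r^2)$. Since $C_i\delta=r\ell^r/\cosh L_i$,
$$
V_i=C_iW(\gamma)+\gamma^r=C_is^{-2}+\ell^r-r\ell^r(L_i-\tanh L_i)+O(r^2),
$$
$$
V_{i+1}=C_{i+1}W(\ell)+\ell^r=C_{i+1}s^{-2}+\ell^r+O(r^2).
$$
Suppose inductively that $V_i=V_i^0+O(r)$. The first equation gives $\ell^r=\pi_i+O(r)$. Subtracting the two equations then gives
$$
V_{i+1}-V_{i+1}^0=V_i-V_i^0+r\pi_i(L_i-\tanh L_i)+O(r^2).
$$
The expansion of $P_i=V_i-C_i\overline W_i$ follows. The revenue comparison holds because $L>\tanh L$ for $L>0$. ∎

The gain arises where two classes meet. In the static auction, each class starts bidding exactly where the class below stops. With accumulation, a slightly higher bid no longer guarantees precedence, and a gap opens between the two bid ranges. Part of this gap is added to the payment of every higher class.

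## 7 Discussion

For identical customers, the FCFS outcome of [8] persists exactly down to $r=1-\rho$. Lowering the exponent further creates overtaking and earns nothing more. With finitely many distinct classes, by contrast, the static auction is never the most profitable member of the family.

Several questions remain. For $r<1$ we have proved uniqueness with one class and shown that it can fail with three, but we have not settled the case of two. Theorem 6.1 is local, so it does not identify the revenue-maximising exponent. Its coefficient also depends on the jumps between successive waiting costs, and the theorem makes no claim about continuously distributed costs.

## Appendix - proofs

**Proof of Lemma 2.1.** In [8], identity (1) is derived under a regularity assumption on the rates, which the underlying count does not need. A waiting customer of rate $x$ precedes a tagged arrival of rate $a$ exactly when the latter arrives during the last fraction $\min\{1,x/a\}$ of her wait. A later customer of rate $x>a$ overtakes exactly when she arrives during the first fraction $1-a/x$ of the tagged wait. These two groups give the two integrals in (1), for any $\nu$.

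*Part 1.* Let $u(a)=aW(a)$ and $G=uD$. By (1),
$$
G(a)=a+\int\min\{a,x\}W(x)\,\nu(dx).
$$
Both $G$ and $D$ are concave, with right derivatives
$$
G'(a)=1+\int_{(a,\infty)}W\,d\nu,\qquad D'(a)=\int_{(a,\infty)}\frac{\nu(dx)}x .
$$
As measures on $(0,\infty)$,
$$
d(G'D-GD')=D\,dG'-G\,dD'=(-DW+G/a)\,d\nu=0 .
$$
Thus $G'D-GD'$ is constant. As $a\to\infty$, we have $G'D\to1$ and $0\le GD'\le\sigma^{-2}\nu(a,\infty)\to0$, so the constant is $1$. Therefore $u'=(G/D)'=D^{-2}$. Since $u(0+)=0$, we obtain (4).

*Part 2.* For every $a$,
$$
1-D(a)\ge\int_{[c,\infty)}(1-a/x)\,\nu(dx)=1-s-qa,
$$
with equality at $c$. Hence $u(c)\ge\int_0^c(s+qx)^{-2}dx=c/(sD(c))$. It follows that
$$
p(c)\ge\frac{D(c)-s}{sD(c)^2}\ge qc\ge\nu\{c\}.
$$

*Part 3.* On the interval, $D=s+qa$, and $a/(sD)$ is an antiderivative of $D^{-2}$. So $u=B+a/(sD)$, which gives (5). If the interval starts at zero, then $B=u(0+)=0$. Finally, $G'=1/D+qu=1/s+Bq$, which is (6). ∎

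**Proof of Lemma 3.2.** We have $M(0)=r/(1+r)$, which gives $k_r(0)$. With $t=1-\xi\to0$,
$$
g=rt+\tfrac12r(1-r)t^2+O(t^3),\qquad M=\tfrac12rt+\tfrac16r(1-r)t^2+O(t^3),
$$
which gives the limit at $1$.

Fix $\xi\in(0,1)$ and put $k=k_r(\xi)$. Strict convexity of $g$ gives $2M<g$, so $k>0$ and (10) holds. The function $H(t)=(1+kg(t))^{-1/2}$ has the form (8). By (10), $H$ and its chord over $[\xi,1]$ have inverse squares with equal integrals, so they meet at an interior point. By Rolle's theorem, $H'$ equals the slope of the chord at two interior points. Since $H'$ first decreases strictly and then increases strictly,
$$
H'(\xi)>\frac{1-H(\xi)}{1-\xi}.
$$
At $\xi$ we have $1/H=1+kM=(g-M)/M$, so this inequality reads $-g'M>2(g-M)^2/(1-\xi)$. Using $M'=(M-g)/(1-\xi)$, we conclude that
$$
M^3k_r'(\xi)=g'M+\frac{2(g-M)^2}{1-\xi}<0 .
$$
∎
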